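# Nearly Optimal Solution of Trummer's Linear Systems with Real Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Trummer's problem asks for the product of a vector by the $n\times n$ matrix $T$ with zero diagonal and off-diagonal entries $1/(s_i-s_j)$. We study the Boolean complexity of the converse task, the solution of $T\mathbf v=\mathbf r$, for real knots $s_i$. This matrix is nonsingular for even $n$, but its displacement has full rank, and in general no diagonal scaling makes it well conditioned. For $\tau$-bit knots in $[0,1]$ and a $\tau$-bit right-hand side we compute the solution within $2^{-\ell}$, deterministically, in $\widetilde{\mathcal O}_B(n(\ell+\tau))$, however the knots are clustered. Up to logarithmic factors this is the length of the input and the output. For odd $n$ the same bound covers the null vector and the minimum-norm least-squares solution. The main step is a change of unknowns and equations, built from a null vector and a tree of clusters, after which the condition number is polynomial in $n$ for all distinct real knots.

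## 1 Introduction

**Table 1.** Cauchy and Trummer matrices with $\tau$-bit knots and output precision $\ell$.

| | Cauchy matrix | Trummer's matrix |
|---|---|---|
| entries | $1/(s_i-t_j)$ | $1/(s_i-s_j)$, zero diagonal |
| rank of the displacement | $1$ | $n$ |
| product by a vector | $\widetilde{\mathcal O}_B(n\ell+n^2\tau)$ [PT14] | $\widetilde{\mathcal O}_B(n\ell+n^2\tau)$ [PT14] |
| linear system | $\widetilde{\mathcal O}_B(n\ell+n^2\tau)$ [PT14] | $\widetilde{\mathcal O}_B(n\ell+n\tau)$ for real knots (Theorem 16) |

Table 1 lists four tasks. Pan and Tsigaridas [PT14] bound the Boolean cost of three of them, including Trummer's problem [GGS87]. The fourth one is our subject. In physical terms, Trummer's problem is to find the field that acts on each of $n$ charges, and we wish to recover the charges from the fields.

Two features distinguish this task from the solution of a Cauchy system.

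- **The displacement has full rank.** For $S=\operatorname{diag}(s_i)$ we have
$$ST-TS=\mathbf 1\mathbf 1^T-I. \tag{1}$$
- **Scaling does not remove the ill conditioning.** Take the knots $0,\epsilon,2\epsilon,1,1+\epsilon,1+2\epsilon$. The matrix of each triple has the null vector $(2,-1,2)$, and the entries of $T^{-1}$ that link the triples have nonzero limits as $\epsilon\to0$. Hence $T_{12}(T^{-1})_{24}T_{45}(T^{-1})_{51}$ has order $\epsilon^{-2}$. This product is invariant under row and column scaling, and it is at most the square of the condition number.

We know of no earlier nearly linear Boolean bound for the task. Solvers for Cauchy-like systems, such as the recent one in [KN26], need a displacement of small rank. So do the quadratic algorithms of [Pol10] for "Trummer-like" matrices, a class that by (1) does not contain $T$ itself. Wiedemann's method [Wie86] with fast products takes $\widetilde{\mathcal O}(n^2)$ arithmetic operations. Hierarchical solvers [AD13, Pan15] are nearly linear in $n$, but their ranks grow with the number of bits to which the matrix is approximated. The condition number of $T$ can have order $2^\tau$, so their normwise analysis gives bounds that are superlinear in $\tau$. For multipoint polynomial evaluation, a bound nearly linear in both the size and the precision is due to Moroz [Mor21].

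We reduce the problem to odd $n$, where $T$ has a null vector $\mathbf z$. The numbers $z_iz_j/(s_i-s_j)$ then form a circulation on the complete graph. We take the ratios $v_i/z_i$ as unknowns and write one equation for each cluster of knots, which states the flow across its boundary. In Section 3 we prove that this system has condition number $n^{\mathcal O(1)}$, and that $\mathbf z$ is insensitive to small relative skew-symmetric perturbations of $T$. These two facts are the new ingredients. In Sections 4 and 5 we multiply by the new matrix and solve with it at low precision. In Section 6 we lift the precision, first of $\mathbf z$ and then of the solution.

The other tools are adapted from earlier work. The argument of Proposition 1 is the self-duality of the Calogero–Moser system [KKS78, Rui88]. The link between null vectors of $T$ and squares of rational functions occurs in the theory of minimal surfaces [KS95]. Vavasis [Vav94] uses extremal spanning trees to handle widely varying weights. Lemma 9 combines multipole ideas [GR87] with fast polynomial arithmetic, as in [Mor21]. Lemma 11 is the solver of [AD13], and the recursive refinement of Lemma 14 goes back to [Kie81].

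**Notation.** $\widetilde{\mathcal O}_B$ denotes bit complexity up to factors polylogarithmic in $n$, $\tau$ and $\ell$. We assume random access to memory, so that the leading bits of a stored number can be read alone. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\lg$ for $\log_2$. A $\lambda$-approximation has error at most $2^{-\lambda}$ in $\|\cdot\|$. Relative errors of vectors are entrywise.

The knots are real, $s_1<\dots<s_n$, with diameter $D=s_n-s_1$ and minimum distance $\Delta$. From Section 2.2 through Theorem 16 they are multiples of $2^{-\tau}$ in $[0,1]$, and so $\lg n=\mathcal O(\tau)$. All floating point numbers have exponents of magnitude $\mathcal O(\tau)$.

## 2 Preliminaries

### 2.1 Bounds on the inverse and on the null vector

**Proposition 1.** *Let $n\ge2$.*

*(a) If $n$ is even, then $T$ is nonsingular and $\|T^{-1}\|_2\le D$. This bound is sharp for every even $n$.*

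*(b) If $n$ is odd, then the kernel of $T$ is spanned by a real vector $\mathbf z$, and $|z_j|\le(2D/\Delta)|z_i|$ for all $i,j$.*

*Proof.* The matrix $T$ is real and skew-symmetric. Let $T\mathbf u=\mathrm i\mu\mathbf u$ and $T\mathbf u'=\mathrm i\mu'\mathbf u'$ for unit vectors $\mathbf u,\mathbf u'$. By (1),
$$\mathrm i(\mu-\mu')\,\mathbf u'^*S\mathbf u=\overline{(\mathbf 1^T\mathbf u')}\,(\mathbf 1^T\mathbf u)-\mathbf u'^*\mathbf u .$$
For $\mathbf u'=\mathbf u$ this gives $|\mathbf 1^T\mathbf u|=1$. Thus no eigenvector is orthogonal to $\mathbf 1$, and all eigenvalues are simple.

For $\mu\ne\mu'$ the two vectors are orthogonal. We can then shift $S$ by the midpoint of the knots to get $|\mathbf u'^*S\mathbf u|\le D/2$, and so $|\mu-\mu'|\ge2/D$. The spectrum is symmetric about $0$. Hence $0$ is an eigenvalue exactly for odd $n$, and every nonzero $\mu$ satisfies $2|\mu|\ge2/D$.

For sharpness, contract the first $n-1$ knots homothetically towards $s_1$. Their unit null vector $\mathbf u$ does not change, and $\|T(\mathbf u,0)\|_2\to|\mathbf 1^T\mathbf u|/D=1/D$.

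For (b), delete the $i$th equation of $T\mathbf z=0$ and move the $i$th column to the right-hand side. This column has Euclidean norm at most $2/\Delta$. Now apply (a) to the other $n-1$ knots. ∎

### 2.2 Clusters of knots

We identify a knot with its index. Split the set of knots at a largest gap between neighbors, and split both parts recursively. The nodes of the resulting binary tree are the *clusters*, and those other than the root are *proper*. The *branches* of an inner node are its two children and its complement. We list the nodes in postorder, visiting the child with more knots first.

**Lemma 2.** *(a) If an inner node $P$ has largest gap $g$, then its diameter is at most $ng$, and knots in different branches of $P$ are at distance at least $g$.*

*(b) Every initial segment of the list is a disjoint union of at most $1+\lg n$ complete subtrees.*

*Proof.* A gap adjacent to $P$ is a largest gap of an ancestor of $P$, and so it is at least $g$. This gives (a). The segment that ends at a node consists of the subtree of this node and of the subtrees of the siblings of the second children on its path to the root. A second child has at most half of the knots of its parent. ∎

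The subtrees in (b) are the contents of the stack during the traversal, so we find them for all segments in $\widetilde{\mathcal O}_B(n)$.

**Lemma 3.** *Let $J$ be a proper cluster and let $p=\mathcal O(\lg n)$ be a power of two. There are $\mathcal O(p\lg n)$ points $c_\nu$ in the convex hull of $J$, of $\mathcal O(\tau)$ bits each, and functions $\varphi_\nu$ such that for $i\in J$ and $j\notin J$*
$$\Big|T_{ij}-\sum_\nu\frac{\varphi_\nu(s_i)}{c_\nu-s_j}\Big|\le2^{-p}|T_{ij}|,\qquad \Big|\frac{\varphi_\nu(s_i)}{c_\nu-s_j}\Big|\le2^{\mathcal O(p)}|T_{ij}| .$$
*Each $\varphi_\nu$ is an explicit polynomial of degree less than $p$ on one interval and vanishes elsewhere.*

*Proof.* For a single knot one term suffices. Otherwise let $H$ be the diameter of $J$. The other knots are at distance at least $H/n$ from $J$. Partition the hull into $\mathcal O(\lg n)$ intervals, with lengths growing geometrically from both ends, so that each length is at most half the distance from the interval to the other knots.

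On each interval take $p$ equally spaced points $c_\nu$ and their Lagrange basis $\varphi_\nu$, which is bounded there by $2^{\mathcal O(p)}$. The interpolant of $s\mapsto1/(s-t)$ has relative error $\prod_\nu(s-c_\nu)/(t-c_\nu)$. For $t=s_j$ this is at most $2^{-p}$ in modulus. ∎

### 2.3 Approximate polynomial arithmetic

We use the following bounds from [PT14, Sections 3–5]; see also [Kir98].

**Proposition 4.** *Let $d=\mathcal O(\lambda)$, and let all input coefficients have modulus $2^{\mathcal O(\lambda)}$. From $\widetilde{\mathcal O}(\lambda)$-approximations of the input we can compute, in $\widetilde{\mathcal O}_B(d\lambda)$, a $\lambda$-approximation of each of the following:*

1. *the numerator and the denominator of $\sum_{j=1}^dw_j/(y-b_j)$, where $|b_j|\le1$;*
2. *the quotient of a polynomial of degree at most $d$ by a monic polynomial with roots in the unit disc;*
3. *the values of a polynomial of degree at most $d$ at $d$ points of the unit disc.*

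## 3 A well-conditioned form of the system

From here through Section 6.2, $n\ge3$ is odd and $\mathbf z$ is the null vector with $z_1=1$. By Proposition 1,
$$2^{-\tau-1}\le|z_i|\le2^{\tau+1}. \tag{2}$$
Write $Z=\operatorname{diag}(z_i)$ and $B=ZTZ$. The matrix $B$ is skew-symmetric, and its kernel is spanned by $\mathbf 1$. For $\mathbf v=Z\mathbf h$, the system $T\mathbf v=\mathbf r$ becomes $B\mathbf h=Z\mathbf r$.

For a set $C$ of knots define
$$F_C(\mathbf h)=\sum_{i\in C}(B\mathbf h)_i,\qquad m(C)=\sum_{i\in C,\,j\notin C}|B_{ij}| .$$
Since $B\mathbf 1=0$, we have $\sum_{i\in C}B_{ij}=\sum_{i\notin C}B_{ji}$ for every $j$. Using this for $j\in C$, we obtain
$$F_C(\mathbf h)=\sum_{i\in C,\,j\notin C}B_{ij}(h_i+h_j),\qquad\sum_{i\in C,\,j\notin C}B_{ij}=0 . \tag{3}$$
The entries of $B$ inside $C$, which can be huge, have disappeared. In particular $|F_C(\mathbf h)|\le2m(C)\|\mathbf h\|$. Our goal is a converse inequality in which $C$ ranges over the clusters.

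**Lemma 5.** *Let $\mathbf v,\mathbf r'\in\mathbb R^n$, $\mathbf r=T\mathbf v$ and $\mathbf z^T\mathbf r'=0$. For all real $a\ne b$,*
$$|\mathbf r'^T\mathbf v|\le\frac{2}{|a-b|}\,\|(S-aI)\mathbf r\|_2\,\|(S-bI)\mathbf r'\|_2 .$$

*Proof.* By continuity we can assume that $b$ is not a knot. Partial fractions give, for every $\mathbf v$,
$$\Big(\sum_j\frac{v_j}{b-s_j}\Big)^2=\sum_j\frac{v_j^2}{(b-s_j)^2}+2\sum_j\frac{v_j(T\mathbf v)_j}{b-s_j}. \tag{4}$$
For the vector $\mathbf z$ this shows that $\sum_jz_j/(b-s_j)\ne0$. Adding a multiple of $\mathbf z$ to $\mathbf v$ changes neither side of the claim. So we can assume that the numbers $y_j=v_j/(b-s_j)$ sum to zero.

Now use (4) and $\mathbf v^T\mathbf r=\mathbf v^TT\mathbf v=0$ to get
$$\|\mathbf y\|_2^2=-2\sum_jv_jr_j\Big(\frac1{b-s_j}-\frac1{b-a}\Big)=-\frac2{b-a}\sum_jy_j(s_j-a)r_j .$$
Hence $\|\mathbf y\|_2\le2\|(S-aI)\mathbf r\|_2/|a-b|$. Finally $|\mathbf r'^T\mathbf v|\le\|(S-bI)\mathbf r'\|_2\|\mathbf y\|_2$. ∎

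Give the pair $\{i,j\}$ the *weight* $|B_{ij}|$, and fix a spanning tree of maximum weight on the knots. We need this tree only for the analysis. For an edge $e$ of it, let $\beta_e$ be the weight, and let $C_e$ be one of the two components left by its removal. By maximality,
$$|B_{ij}|\le\beta_e\quad\text{for all } i\in C_e,\ j\notin C_e. \tag{5}$$

**Lemma 6.** *If $h_1=0$, then $\|\mathbf h\|\le2n\sum_e|F_{C_e}(\mathbf h)|/\beta_e$.*

*Proof.* The range of $B$ is $\mathbf 1^\perp$. For a tree edge $e=\{i,j\}$ with $i\in C_e$, let $\mathbf h^e$ satisfy $B\mathbf h^e=\mathbf e_i-\mathbf e_j$ and $h^e_1=0$. Then
$$\mathbf h=\sum_eF_{C_e}(\mathbf h)\,\mathbf h^e,$$
because a vector in $\mathbf 1^\perp$ is determined by its sums over the sets $C_e$. It remains to prove that $\|\mathbf h^e\|\le2n/\beta_e$.

Let $e'=\{k,l\}$ be any tree edge. Name its ends so that $l$ and $j$ lie on opposite sides of the cut defined by $e'$. Then $j\ne l$, and $|B_{jl}|\le|B_{kl}|$ by (5). Apply Lemma 5 with
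$$\mathbf v=Z\mathbf h^e,\quad\mathbf r=\frac{\mathbf e_i}{z_i}-\frac{\mathbf e_j}{z_j},\quad\mathbf r'=\frac{\mathbf e_k}{z_k}-\frac{\mathbf e_l}{z_l},\quad a=s_j,\quad b=s_l .$$
This yields
$$|h^e_k-h^e_l|\le\frac{2\,|s_i-s_j|\,|s_k-s_l|}{|s_j-s_l|\,|z_i|\,|z_k|}=\frac{2|B_{jl}|}{|B_{ij}|\,|B_{kl}|}\le\frac2{\beta_e}.$$
Sum these bounds along the tree paths that start at knot $1$. ∎

The spanning tree depends on $\mathbf z$, and its cuts need not suit low-rank approximation. So we pass to the clusters.

**Theorem 7.** *If $h_1=0$, then $\|\mathbf h\|\le4n^6\max_I|F_I(\mathbf h)|/m(I)$, where $I$ ranges over the proper clusters.*

*Proof.* Let $M$ denote the maximum. Fix an edge $e$ of the spanning tree, and write $\beta=\beta_e$. Let $\chi$ be the indicator function of $C_e$. By (5), $\chi$ is constant on every pair of weight greater than $\beta$. By Lemma 6 it suffices to show that $|F_{C_e}(\mathbf h)|\le2n^4\beta M$.

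1. *Weights at an inner node.* Let $P$ be an inner node with largest gap $g$. Let $d_i$ be $g$ plus the distance from $s_i$ to the hull of $P$, and put $\alpha_i=|z_i|\sqrt g/d_i$.

   Suppose that $i$ and $j$ lie in different branches of $P$, say with $i\in P$. Then $\alpha_i\alpha_j=|z_iz_j|/d_j$, and $d_j/2\le|s_i-s_j|\le nd_j$ by Lemma 2(a). Therefore
$$\alpha_i\alpha_j/n\le|B_{ij}|\le2\alpha_i\alpha_j .$$

2. *Extension of $\chi$ to the inner nodes.* Call a pair *heavy at $P$* if it joins two branches of $P$ and its weight exceeds $2n\beta$. Let $\{i,j\}$ and $\{k,l\}$ be heavy at $P$, with $\alpha_i$ the largest of the four values. One of $k,l$, say $k$, is not in the branch of $i$. Then
$$|B_{ik}|\ge\alpha_i\alpha_k/n\ge\alpha_l\alpha_k/n\ge|B_{kl}|/(2n)>\beta .$$
So $\chi$ takes a single value on all pairs that are heavy at $P$. Define $\chi(P)$ to be this value, or $0$ if there is no such pair.

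3. *Clusters of large weight.* Let $I$ be a proper cluster with parent $I'$, and suppose that $m(I)>n^3\beta$. Then some pair with exactly one end in $I$ has weight greater than $2n\beta$. This pair is heavy at $I'$. It is also heavy at $I$ if $I$ is an inner node, and it contains the knot of $I$ if $I$ is a leaf. In both cases $\chi(I)=\chi(I')$.

4. *Summation by parts.* The entries of $B\mathbf h$ sum to zero, and so
$$F_{C_e}(\mathbf h)=\sum_i\chi(i)(B\mathbf h)_i=\sum_I\big(\chi(I)-\chi(I')\big)F_I(\mathbf h).$$
There are fewer than $2n$ terms. By step 3 each of them is at most $n^3\beta M$ in modulus. ∎

The next lemma lets us find $\mathbf z$ from a crude approximation of $T$.

**Lemma 8.** *Let $\widehat T$ be real and skew-symmetric, with $|\widehat T_{ij}-T_{ij}|\le\theta|T_{ij}|$ for all $i,j$, where $\theta\le n^{-12}$. Then the kernel of $\widehat T$ is spanned by a vector $\widehat{\mathbf z}$ with $\widehat z_1=1$ that approximates $\mathbf z$ with relative error at most $4n^4\theta$. The nonzero singular values of $\widehat T$ are at least $2^{-\mathcal O(\tau)}$.*

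*Proof.* On the vectors with $h_1=0$ consider the square linear map $L\mathbf h=(F_{C_e}(\mathbf h)/m(C_e))_e$. By (5) we have $m(C_e)\le n^2\beta_e/4$, and so Lemma 6 gives $\|L^{-1}\|\le n^4/2$.

Put $\widehat z_i=z_i(1+h_i)$. By skew-symmetry and (3),
$$\frac1{m(C_e)}\sum_{i\in C_e}\widehat z_i(\widehat T\widehat{\mathbf z})_i=\frac1{m(C_e)}\sum_{i\in C_e,\,j\notin C_e}\widehat z_i\widehat T_{ij}\widehat z_j=(L\mathbf h)_e+E_e(\mathbf h),$$
where $\|E(\mathbf h)\|\le\|\mathbf h\|^2+4\theta$ for $\|\mathbf h\|\le1$.

Let $\eta=4n^4\theta$. Since $n^4\eta\le4/81$, the map $\mathbf h\mapsto-L^{-1}E(\mathbf h)$ sends the ball $\|\mathbf h\|\le\eta$ into itself. By Brouwer's theorem it has a fixed point. At this point the numbers $\widehat z_i(\widehat T\widehat{\mathbf z})_i$ sum to zero over each $C_e$ and over all knots. Hence they all vanish, and $\widehat T\widehat{\mathbf z}=0$.

Let $\widehat Z=\operatorname{diag}(\widehat z_i)$. The skew-symmetric matrix $\widehat B=\widehat Z\widehat T\widehat Z$ annihilates $\mathbf 1$, so it satisfies (3). Its entries have relative error at most $4\eta$ with respect to those of $B$. Define $\widehat L$ from $\widehat B$ with the same denominators $m(C_e)$. Then $\|\widehat L-L\|\le8\eta$, and so $\|\widehat L^{-1}\|\le n^4$.

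Together with (2) this gives $\|\mathbf v\|_2\le2^{\mathcal O(\tau)}\|\widehat T\mathbf v\|_2$ on the hyperplane $v_1=0$. Thus $n-1$ singular values are at least $2^{-\mathcal O(\tau)}$. ∎

## 4 Multiplication by a vector at low precision

The costs in this section, after preprocessing, are nearly linear in the precision $\lambda$ even if $\lambda$ is much smaller than $\tau$. We assume that $\lg n\le\lambda=\mathcal O(\tau)$. We say that a sum is computed *to $\lambda$ bits* if the error is at most $2^{-\lambda}$ times the sum of the moduli of its terms.

**Lemma 9.** *Let $X$ and $Y$ be disjoint sets of real dyadic numbers of $\mathcal O(\tau)$ bits, with $k=|X|+|Y|\le n^{\mathcal O(1)}$. After preprocessing in $\widetilde{\mathcal O}_B(k\tau)$, for any floating point weights $w_y$ we can compute all sums $\sum_{y\in Y}w_y/(x-y)$, $x\in X$, to $\lambda$ bits in $\widetilde{\mathcal O}_B(k\lambda)$. The same holds for the kernel $1/|x-y|$.*

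*Proof.*

1. *Preprocessing.* Sort $X\cup Y$, separate its two halves by a point $c$, and recurse in both halves. The pairs separated by $c$ form two blocks. In each of them the kernel is $\pm1/(\xi+\eta)$ with a fixed sign, where $\xi=|x-c|$ and $\eta=|y-c|$.

   In each block sort the numbers $\xi$ and $\eta$ together, split them at the median $t$, and recurse. This yields blocks in which $\eta\le t\le\xi$ or $\xi\le t\le\eta$. There, respectively,
$$\frac1{\xi+\eta}=\frac1\xi\cdot\frac1{1+(t/\xi)(\eta/t)}\qquad\text{or}\qquad\frac1{\xi+\eta}=\frac1\eta\cdot\frac1{1+(\xi/t)(t/\eta)} .$$
The blocks partition $X\times Y$, and they have $\mathcal O(k\lg^2k)$ rows and columns in total. Store all $\xi,\eta,t$ exactly, in floating point form.

2. *Reduction to fixed point.* In a block, move the factor $1/\xi$ to the output or the factor $1/\eta$ to the weights. Scale the weights so that the largest modulus lies in $[1/2,1]$. We must now evaluate $f(a)=\sum_jw_j/(1+ab_j)$, where $a,b_j\in[0,1]$.

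   This kernel lies in $[1/2,1]$, so an absolute error of $2^{-\lambda-3}$ suffices. For $a=\frac12+x$ we have $f=\sum_jw'_j/(1+b'_jx)$ with $|w_j'|\le1$, $0\le b'_j\le2/3$ and $|x|\le1/2$. We round these data to $\mathcal O(\lambda)$ bits.

3. *Evaluation.* Split the terms into groups of $\lambda$, the last one possibly smaller. Write the sum over each group as $P/Q$ with $Q=\prod_j(1+b'_jx)$. This is Proposition 4(1) for the reversed polynomials.

   If there is one group, of size $q$, evaluate $P$ and $Q$ at the points in batches of $q$ and divide. Here $|Q|\ge2^{-\lambda}$.

   If there are more groups, compute $p=\mathcal O(\lambda)$ Taylor coefficients of each $P/Q$ by Proposition 4(2), again for the reversed polynomials. Add these series and evaluate the sum in batches of $p$. The truncation error is $\mathcal O(k3^{-p})$.

In both cases the cost is $\widetilde{\mathcal O}_B(\lambda)$ for each row and column of the block. Finally we add the contributions of the blocks in floating point with $\lambda+\mathcal O(\lg n)$ bits. ∎

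**Lemma 10.** *After preprocessing in $\widetilde{\mathcal O}_B(n\tau)$, for any floating point vectors $\mathbf u,\mathbf w$ we can compute the sums*
$$\sum_{i\in I,\,j\notin I}u_iT_{ij}w_j$$
*for all proper clusters $I$ to $\lambda$ bits in $\widetilde{\mathcal O}_B(n\lambda)$. The same holds with $|T_{ij}|$ in place of $T_{ij}$.*

*Proof.* Identify $I$ with the edge above it in the tree of clusters. A pair of knots contributes to $I$ exactly if the path between them contains this edge.

The tree has degrees at most $3$. So we can remove an edge and leave at most $3/4$ of the vertices in each component. Do this recursively, in $\mathcal O(\lg n)$ levels. We treat each pair at the step that first removes an edge of its path. At that moment the whole path lies in the current component.

Consider one step, and let $X$ and $Y$ be the sets of knots in the two new components. By Lemma 9 compute, for all $i\in X$,
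$$a_i=u_i\sum_{j\in Y}T_{ij}w_j,\qquad b_i=w_i\sum_{j\in Y}u_jT_{ji}.$$
Let $I$ be the removed edge or an edge on the side of $X$. Let $X_I$ be the set of knots of $X$ that it separates from the other component. This step contributes $\sum_{i\in X_I}a_i$ to $I$ if $X_I$ lies below the edge $I$, and $\sum_{i\in X_I}b_i$ otherwise. One pass towards the removed edge yields all these sums by additions alone. The edges on the side of $Y$ are treated symmetrically.

Every term that enters the computation for $I$ is a term of the sum for $I$. Hence $\mathcal O(\lg n)$ guard bits suffice. Each level of the recursion costs $\widetilde{\mathcal O}_B(n\lambda)$. ∎

## 5 Computation of initial approximations

We call a square matrix *$\rho$-hierarchical* if it is the $1\times1$ zero matrix or is given in the form
$$\begin{pmatrix}A_1&U_1V_1^T\\U_2V_2^T&A_2\end{pmatrix}.$$
Here $A_1$ and $A_2$ are $\rho$-hierarchical, their orders differ by at most one, and the *factors* $U_i,V_i$ have at most $\rho$ columns. We prove the following lemma in the Appendix.

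**Lemma 11.** *Let $A$ be a real $\mathcal O(\lg^3n)$-hierarchical matrix of order at most $2n$. Let $\gamma\ge\lg n$ be an integer and $\epsilon=2^{-\gamma}$. Suppose that the entries of the factors and of two vectors $\mathbf g,\mathbf y$ are dyadic numbers of $\mathcal O(\gamma)$ bits. Then we can compute a $\gamma$-approximation of $(A^TA+\epsilon^2I)^{-1}(A^T\mathbf g+\mathbf y)$ in $\widetilde{\mathcal O}_B(n\gamma)$.*

**Lemma 12.** *In $\widetilde{\mathcal O}_B(n\tau)$ we can compute a vector $\widetilde{\mathbf z}$ with $\widetilde z_1=1$ that approximates $\mathbf z$ with relative error at most $n^{-51}$.*

*Proof.* Order the knots as they occur in the list of Section 2.2, and halve this sequence recursively. Consider the block whose rows precede a splitting point and whose columns follow it. By Lemma 2(b) its rows lie in at most $1+\lg n$ disjoint clusters $J$, and its columns lie outside all of them.

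On the rows in $J$ use the expansion of Lemma 3 with $2^{-p}\le n^{-61}$. Round the factors to $\mathcal O(\tau)$ bits, and define the opposite block by skew-symmetry. We obtain an $\mathcal O(\lg^3n)$-hierarchical matrix $\widehat T$ that satisfies Lemma 8 with $\theta=n^{-60}$.

By that lemma, $\epsilon^2(\widehat T^T\widehat T+\epsilon^2I)^{-1}\mathbf e_1$ differs from $\widehat{\mathbf z}/\|\widehat{\mathbf z}\|_2^2$ by at most $\epsilon^22^{\mathcal O(\tau)}$. By (2), all entries of the latter vector are at least $2^{-\mathcal O(\tau)}$ in modulus. Apply Lemma 11 with $\gamma$ a sufficiently large multiple of $\tau$, and divide the result by its entry at knot $1$. ∎

Using $\widetilde{\mathbf z}$ and Lemma 10, we compute powers of two $m_I$ with $m(I)\le m_I\le4m(I)$. They stay fixed from now on. Define the matrix $N$ by
$$(N\mathbf h)_I=F_I(\mathbf h)/m_I .$$
Its rows correspond to the proper clusters and its columns to the knots $2,\dots,n$. All vectors to which we apply it have first entry zero. Note that $N$ is defined by the exact vector $\mathbf z$.

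Since $16n^6\le n^9$, equation (3) and Theorem 7 give
$$n^{-9}\|\mathbf h\|\le\|N\mathbf h\|\le2\|\mathbf h\| . \tag{6}$$

**Lemma 13.** *After preprocessing in $\widetilde{\mathcal O}_B(n\tau)$, the following task costs $\widetilde{\mathcal O}_B(n)$. Given a vector $\mathbf g$ with entries of $\mathcal O(\lg n)$ bits such that $\|\mathbf g-N\mathbf x\|\le n^{-13}$ for some $\mathbf x$ with $\|\mathbf x\|\le1$, compute $\mathbf x$ within $1/2$.*

*Proof.* By (3),
$$N_{Ij}=\frac{z_j}{m_I}\sum_{i\in I}z_iT_{ij}\quad(j\notin I),\qquad N_{Ij}=\frac{z_j}{m_I}\sum_{i\notin I}z_iT_{ji}\quad(j\in I). \tag{7}$$
In both cases the moduli of the terms, including the factor $z_j/m_I$, add up to at most $1$. So a relative error $\theta$ in each term changes the entry by at most $\theta$.

1. *A hierarchical approximation.* Pad $N$ with zeros to a square matrix whose rows and columns are both indexed by the list of all nodes. Its diagonal vanishes because $T\mathbf z=0$. Halve the list recursively. Fix a splitting point, and let $J$ be the root of one of the complete subtrees that make up the list before it. There are two kinds of off-diagonal entries.

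   - The row $I$ is in the subtree of $J$, and the column $j$ follows the splitting point. Then $I\subseteq J$ and $j\notin J$.
   - The column $j$ is in $J$, and the row $I$ follows the splitting point. Then $I$ is disjoint from $J$ or contains it. So the sum in (7) runs over a set that is disjoint from $J$ and is the same for all $j\in J$.

   In both cases every term of (7) joins $J$ to its complement. Substitute the expansion of Lemma 3 for $J$, with $2^{-p}\le n^{-15}$, and replace $\mathbf z$ by $\widetilde{\mathbf z}$. Each index $\nu$ gives a matrix of rank at most one, with entries bounded by $2^{\mathcal O(p)}=n^{\mathcal O(1)}$. The result is $\mathcal O(\lg^3n)$-hierarchical.

2. *Computation of the factors.* The factors have $\widetilde{\mathcal O}(n)$ entries, each of modulus $2^{\mathcal O(\tau)}$. We compute them within $2^{-c\tau}$ for a large constant $c$. The entries attached to columns are $\widetilde z_j/(c_\nu-s_j)$ and $\widetilde z_j\varphi_\nu(s_j)$. Up to the factor $\pm1/m_I$, the entries attached to rows are
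$$\sum_i\widetilde z_i\varphi_\nu(s_i)\qquad\text{or}\qquad\sum_i\frac{\widetilde z_i}{c_\nu-s_i},$$
where $i$ runs over one or two ranges of consecutive knots.

   Sums of the first type follow from the prefix sums of $\widetilde z_is_i^k$, $k<p$. For the second type, split every range into $\mathcal O(\lg n)$ dyadic ranges of indices. Then apply Lemma 9 once to each dyadic range, with all the points $c_\nu$ that need it. The total cost is $\widetilde{\mathcal O}_B(n\tau)$.

3. *Rounding.* In each rank-one term, multiply one vector and divide the other by a power of two so that both are bounded by $n^{\mathcal O(1)}$. Round them to $\mathcal O(\lg n)$ bits. The padded rows and columns remain zero, and without them we have a matrix $\widetilde N$ whose entries are within $n^{-14}$ of those of $N$. This completes the preprocessing.

4. *Solution.* We have $\|\widetilde N-N\|_2\le2n^{-13}$. By (6), the smallest singular value $\sigma$ of $\widetilde N$ is at least $n^{-10}$. Moreover $\|\mathbf g-\widetilde N\mathbf x\|_2\le3.5\,n^{-12.5}$. Take $\gamma=\lceil12\lg n\rceil$ and $\epsilon=2^{-\gamma}$. Then
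$$\big\|(\widetilde N^T\widetilde N+\epsilon^2I)^{-1}\widetilde N^T\mathbf g-\mathbf x\big\|_2\le\frac{\|\mathbf g-\widetilde N\mathbf x\|_2}\sigma+\frac{\epsilon^2\|\mathbf x\|_2}{\sigma^2}\le\frac14 .$$
The padding does not affect this vector, and Lemma 11 approximates it within $1/4$ in $\widetilde{\mathcal O}_B(n)$. ∎

## 6 Solution of Trummer's linear system of equations

### 6.1 Refinement

For a power of two $\lambda=\mathcal O(\tau)$ write $\delta_\lambda=n^{-13}2^{-\lambda}/\lambda$. Note that $\delta_{2\lambda}=2^{-\lambda}\delta_\lambda/2$.

**Lemma 14.** *Assume the preprocessing of Lemmas 10 and 13, and suppose that we know $\mathbf z$ with relative error at most $\delta_\lambda/100$. Given $\mathbf g$ such that $\|\mathbf g-N\mathbf x\|\le\delta_\lambda$ for some $\mathbf x$ with $\|\mathbf x\|\le1$, we can compute a $\lambda$-approximation of $\mathbf x$ in $\widetilde{\mathcal O}_B(n\lambda)$.*

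*Proof.* For $\lambda=1$, round $\mathbf g$ and apply Lemma 13. For the precision $2\lambda$ proceed as follows.

1. Round $\mathbf g$ within $\delta_\lambda/2$, and recursively find $\mathbf x'$ with $\|\mathbf x-\mathbf x'\|\le2^{-\lambda}$.
2. Compute $\mathbf g-N\mathbf x'$ within $\delta_{2\lambda}$. By (3) this takes two calls to Lemma 10, with $(\mathbf u,\mathbf w)=(Z\mathbf x',\mathbf z)$ and $(\mathbf z,Z\mathbf x')$. Since $\|\mathbf x'\|\le2$, a relative error $\zeta\le1/10$ in $\mathbf z$ changes the result by at most $10\zeta$. So the assumed accuracy suffices, and we read only $2\lambda+\mathcal O(\lg(n\lambda))$ bits of each $z_i$.
3. Multiply the result by $2^\lambda$. It is now within $2^{\lambda+1}\delta_{2\lambda}=\delta_\lambda$ of $N\mathbf x''$, where $\mathbf x''=2^\lambda(\mathbf x-\mathbf x')$ and $\|\mathbf x''\|\le1$. Recursively find a $\lambda$-approximation of $\mathbf x''$, multiply it by $2^{-\lambda}$, and add it to $\mathbf x'$.

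The cost satisfies $C(2\lambda)\le2C(\lambda)+\widetilde{\mathcal O}_B(n\lambda)$ and $C(1)=\widetilde{\mathcal O}_B(n)$. ∎

### 6.2 The null vector

Lemma 14 needs an accurate null vector. It also improves the one that it is given.

**Lemma 15.** *For every constant $c$ we can compute $\mathbf z$ with relative error at most $2^{-c\tau}$ in $\widetilde{\mathcal O}_B(n\tau)$.*

*Proof.* Suppose that we know $\widetilde z_i=z_i(1+h_i)$, where $h_1=0$, $\|\mathbf h\|\le2^{-k}$ and $k\ge50\lg n$. Lemma 12 provides the first such vector. By (3),
$$\Big|\frac1{m_I}\sum_{i\in I,\,j\notin I}\widetilde z_iT_{ij}\widetilde z_j-(N\mathbf h)_I\Big|=\frac1{m_I}\Big|\sum_{i\in I,\,j\notin I}B_{ij}h_ih_j\Big|\le2^{-2k}.$$
Compute the first term on the left within $2^{-2k}$ by Lemma 10, and multiply it by $2^k$. The resulting vector $\mathbf g$ satisfies $\|\mathbf g-N(2^k\mathbf h)\|\le2^{1-k}$.

Let $\lambda$ be the power of two in $(k/4,k/2]$. Since $k\ge50\lg n$, we have $2^{-k}\le\delta_\lambda/100$. So Lemma 14 applies, with $\widetilde{\mathbf z}$ as the known approximation of $\mathbf z$. It yields $\mathbf h'$ with $h_1'=0$ and $\|\mathbf h-\mathbf h'\|\le2^{-k-\lambda}$.

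After rounding, the numbers $\widetilde z_i/(1+h'_i)$ have relative error at most $2^{2-k-\lambda}\le2^{-9k/8}$. One such step costs $\widetilde{\mathcal O}_B(nk)$, and $k$ grows geometrically. ∎

### 6.3 Solving the linear system

**Problem 1 (Trummer's linear system).** *Given distinct real knots and a vector $\mathbf r$, compute $T^{-1}\mathbf r$ if $n$ is even, and the minimum-norm least-squares solution $T^+\mathbf r$ if $n$ is odd.*

**Theorem 16.** *Let $n\ge2$. Let the knots be distinct multiples of $2^{-\tau}$ in $[0,1]$, and let the entries of $\mathbf r$ be multiples of $2^{-\tau}$ in $[-1,1]$. A deterministic algorithm computes an $\ell$-approximation of the solution to Problem 1 in $\widetilde{\mathcal O}_B(n(\ell+\tau))$. For odd $n$ it also computes the null vector with $z_1=1$, with relative error at most $2^{-\ell}$ in every entry.*

*Proof.* By increasing $\tau$ we can assume that $\tau\ge\ell$.

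1. *Odd order.* If $n$ is even, add $-1$ as a new first knot, apply the map $s\mapsto(s+1)/2$, and renumber. The original matrix is half of the trailing principal block of the new one. From now on $T$ has odd order.

2. *The null vector.* Perform the preprocessing, and compute $\mathbf z$ by Lemma 15 with a large constant $c$.

3. *A consistent right-hand side.* If the original order is odd, let $\mathbf r^*$ be the orthogonal projection of $\mathbf r$ on $\mathbf z^\perp$. If it is even, let $\mathbf r^*$ be $\mathbf r$ preceded by the entry that makes $\mathbf z^T\mathbf r^*=0$. Let $\mathbf v$ satisfy $T\mathbf v=\mathbf r^*$ and $v_1=0$, and put $\mathbf h=Z^{-1}\mathbf v$.

   By (2) and by Proposition 1(a) for the knots other than the first, $\|\mathbf h\|\le2^{c_1\tau}$ for an absolute constant $c_1$.

4. *The cluster equations.* Since $B\mathbf h=Z\mathbf r^*$, we have
$$(N\mathbf h)_I=\frac1{m_I}\sum_{i\in I}z_ir^*_i .$$
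Clusters are ranges of consecutive knots, and $m_I\ge2^{-\mathcal O(\tau)}$. So prefix sums give $N\mathbf h$ to any precision $\mathcal O(\tau)$ in $\widetilde{\mathcal O}_B(n\tau)$. Apply Lemma 14 to $\mathbf x=2^{-c_1\tau}\mathbf h$ with a sufficiently large $\lambda=\mathcal O(\tau)$. This yields $\mathbf h$, and hence $\mathbf v$, to any prescribed precision $\mathcal O(\tau)$.

5. *Output.* If the original order is odd, return the projection of $\mathbf v$ on $\mathbf z^\perp$. If it is even, return $2\mathbf v$ without its first entry.

Every step costs $\widetilde{\mathcal O}_B(n\tau)$. ∎

Proposition 1 extends the result to approximate input.

**Corollary 17.** *Let $n$ be even and $\tau_1,\tau_2\ge0$. Suppose that the knots and $\mathbf r$ are real, $|s_i|\le2^{\tau_1}$, $|r_i|\le2^{\tau_2}$, and that $\Delta_0\le1$ is a given positive lower bound on $\Delta$. From real $\lambda$-approximations of the input, where*
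$$\lambda=\ell+2\tau_1+\tau_2+2\lg(n/\Delta_0)+8,$$
*we can compute an $\ell$-approximation of $T^{-1}\mathbf r$ in $\widetilde{\mathcal O}_B(n\lambda)$.*

*Proof.* Let $T'$ and $\mathbf r'$ be defined by the approximate data. Then $\|T-T'\|_2\le4n2^{-\lambda}/\Delta_0^2$. By Proposition 1 both inverses have norm at most $2^{\tau_1+2}$. Hence
$$\|T^{-1}\mathbf r-T'^{-1}\mathbf r'\|_2\le\|T^{-1}\|_2\|T'^{-1}\|_2\|T-T'\|_2\|\mathbf r\|_2+\|T'^{-1}\|_2\|\mathbf r-\mathbf r'\|_2\le2^{-\ell-1}.$$
Shift the approximate knots, scale the data by powers of two, and apply Theorem 16 with both parameters $\mathcal O(\lambda)$. ∎

Thus the precision depends on the smallest distance between the knots, whereas the bounds of [PT14] depend on the product of all $n$ local separations.

**Remark 18 (Limits of the result).** We need real knots in Proposition 1 and Lemma 5, and in the low-rank expansions. For complex knots $T$ can be singular even when $n$ is even, as it is for $0$ and the three cube roots of unity. We make no claim for that case. We have not tried to reduce the logarithmic factors, which are large.

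## Appendix

*Proof of Lemma 11.* The required vector is the second block of the solution to
$$K\begin{pmatrix}\mathbf x_1\\\mathbf x_2\end{pmatrix}=\begin{pmatrix}\mathbf g\\\mathbf y/\epsilon\end{pmatrix},\qquad K=\begin{pmatrix}\epsilon I&A\\-A^T&\epsilon I\end{pmatrix}.$$
We have $\mathbf x^TK\mathbf x=\epsilon\|\mathbf x\|_2^2$, and so $\|K^{-1}\|_2\le1/\epsilon$ for every real $A$.

After a permutation, $K=K_0+UV^T$. Here $K_0=\operatorname{diag}(K_1,K_2)$, where $K_1$ and $K_2$ are built in the same way from $A_1$ and $A_2$. The matrices $U$ and $V$ have $\mathcal O(\lg^3n)$ columns, taken from the factors of $A$.

To solve $KX=Y$, first compute $X_0=K_0^{-1}Y$ and $W=K_0^{-1}U$ together, with one recursive call for $K_1$ and one for $K_2$. Then apply the Woodbury formula
$$X=X_0-W(I+V^TW)^{-1}V^TX_0 .$$
The recursion has $\mathcal O(\lg n)$ levels, and each level adds $\mathcal O(\lg^3n)$ right-hand sides. So it uses $\widetilde{\mathcal O}(n)$ arithmetic operations.

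Every right-hand side is a part of the original one or of a column of a factor. Moreover,
$$(I+V^TW)^{-1}=I-V^TK^{-1}U .$$
Hence all the exact matrices in the Woodbury formula, including this inverse, have norm $2^{\mathcal O(\gamma)}$ at every level.

We work in fixed point. We invert the computed matrix $I+V^TW$, which has polylogarithmic order, exactly and round the result. As long as the errors stay below $2^{-c\gamma}$ for a suitable constant $c$, one level increases them by a factor of at most $2^{\mathcal O(\gamma)}$. Therefore $\mathcal O(\gamma\lg n)$ bits suffice, and the total cost is $\widetilde{\mathcal O}_B(n\gamma)$. ∎
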